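# Minimax Estimation of the Rank in the Multivariate Linear Model When the Error Matrix Is Singular

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the normal multivariate linear model, the rank of the coefficient matrix is usually estimated from the characteristic roots of $S_hS_e^{-1}$. This requires that the number $p$ of responses not exceed the error degrees of freedom $N$. We ask what any method can learn about the rank when $p>N$ and the covariance matrix is arbitrary. Let $q$ be the hypothesis degrees of freedom, let $M=N+q$, and suppose that the reciprocals of the nonzero noncentrality roots sum to at most $1/w$. For $p>N$, a uniformly consistent estimator exists if and only if $p-N=o(\min(N,q))$ and $w/M\to\infty$. For fixed dimensions with $N<p\le N+q/2$, the minimax risk as $w\to\infty$ is found exactly in terms of Wilks' product over the finite roots. When $N$, $q$, $p-N$ and $w$ are all at least a fixed multiple of $M$, the minimax absolute error has order $\{M/(M-p)\}^{1/2}$ for $p\le M-M^{1/3}$, has order $M^{1/3}$ for $|p-M|\le M^{1/3}$, and equals $\frac12\min(p-M,q)+O(M^{1/3})$ for $p\ge M$. For $p\ge M$ and $w>2M$, two ranks can be distinguished better than by chance if and only if they differ by at least $p-M+2$.

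*AMS subject classification*: primary 62H12; secondary 62C20, 62H30

*Key Words and Phrases*: Consistency, Dimensionality, Discriminant analysis, High-dimensional framework, Least favorable prior, Minimax risk, Multivariate linear model, Rank, Singular error matrix.

## 1 Introduction

This paper concerns estimation of the rank of the coefficient matrix in the normal multivariate linear model. Special cases are the rank of a reduced-rank regression and the number of useful discriminant functions. Suppose that there are $n$ observations, $p$ responses, $k$ explanatory variables and $q$ hypothesis degrees of freedom. The tests of Anderson (1951) and the criteria of Fujikoshi and Veitch (1979) use the roots of $S_hS_e^{-1}$, and so they require $p\le N=n-k$.

Fujikoshi and Sakurai (2016) gave conditions for AIC, BIC and $C_p$ to be consistent when $q$ is fixed and $p/n\to c<1$. These conditions involve the parameters only through the noncentrality roots $\omega_i$, taken to be of order $n$ or $np$. The covariance matrix $\Sigma$ is otherwise arbitrary. For $p>N$ they proposed ridge-type criteria, which they examined in that range by simulation. They left open the case of many explanatory variables. Their work suggests a question that precedes the choice of a criterion: *when $p>N$, do large noncentrality roots make the rank estimable at all?*

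Existing results for large $p$ do not answer it. The rank selectors of Bunea, She and Wegkamp (2011) and Bing and Wegkamp (2019) compare Euclidean singular values with the size of the noise. The tests of Srivastava and Fujikoshi (2006), Li, Aue and Paul (2020) and Li (2025) are studied under conditions on the spectrum of $\Sigma$. Johnstone and Onatski (2020) found the power envelope of tests based on the roots when no root separates from the bulk, for rank one and $p\le N$. Jung, Chung and Lee (2023) estimated the number of equal subcritical spikes in white noise by a linear spectral statistic. Zhang, Hu and Bai (2019) compared two covariance matrices using the roots of a beta matrix other than 0 and 1. Our estimators use these last two ideas. Our lower bounds for $p<N+q$ build on the priors of Kiefer and Schwartz (1965).

Put $M=N+q$ and assume $\sum_i\omega_i^{-1}\le1/w$, where the sum is over the nonzero roots. The following results concern all estimators and are uniform in $\Sigma$. To our knowledge they are the first such results on rank estimation for $p>N$.

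1. For $N<p\le N+q/2$, the minimax problem reduces exactly, as $w\to\infty$, to one about the number of infinite roots and a product of beta variables (Theorem 1).
2. For $p>N$, consistency is possible precisely when $p-N=o(\min(N,q))$ and $w/M\to\infty$ (Theorem 2). Thus it is impossible for fixed $q$. When it is possible and $p-N\to\infty$, the direction of a rank-one signal still cannot be estimated (Corollary 2).
3. When $N,q,p-N$ and $w$ are at least a fixed multiple of $M$, we find the order of the minimax absolute error for every $p$ (Theorem 4). At $p=M$ it is $M^{1/3}$, although every affine invariant estimator has maximal error at least $q/2$.
4. For $p\ge M$ and $w>2M$, we determine exactly which pairs of ranks can be distinguished better than by chance (Theorem 5).

Section 2 sets up the problem. Section 3 treats exact minimaxity and consistency. Section 4 introduces a trace-type estimator and determines the minimax error. Section 5 contains concluding remarks, and the proofs are in the Appendix.

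## 2 The Rank Estimation Problem

### 2.1 Canonical Form and Minimax Risk

Let $Y\sim N_{n\times p}(X\Theta,\Sigma\otimes I_n)$, where $X$ has rank $k<n$ and $\Sigma$ is positive definite. We wish to estimate the rank of $C\Theta$ for a given $q\times k$ matrix $C$ of rank $q$.

In canonical form we observe $Y_1$, $Y_2$ and $Y_3$, with $q$, $k-q$ and $N$ rows. All rows are independent and normal with covariance $\Sigma$. The mean $\eta$ of $Y_1$ has the same rank as $C\Theta$, the mean of $Y_2$ is unrestricted, and $Y_3$ has mean zero. Put

$$S_h=Y_1'Y_1,\qquad S_e=Y_3'Y_3,\qquad \Omega=\eta\Sigma^{-1}\eta',$$

and let $\omega_1\ge\cdots\ge\omega_q$ be the roots of $\Omega$. Throughout,

$$M=N+q,\qquad d=p-N,\qquad m=M-p=q-d.$$

In reduced-rank regression $M=n$, and in discriminant analysis $M=n-1$.

For $j\in\mathcal F=\{0,\ldots,\min(p,q)\}$ and $w>0$, let $\mathcal P_j(w)$ be the set of parameters with

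$$\operatorname{rank}\Omega=j,\qquad \sum_{i\le j}\omega_i^{-1}\le 1/w. \tag{1}$$

For bounded $j$, the two signal sizes of Fujikoshi and Sakurai correspond to $w\asymp n$ and $w\asymp np$.

Let $\mathcal G\subset\mathcal F$ be a set of candidate ranks, and let $L$ be a finite nonnegative loss with $L(j,j)=0$. Define

$$R_L(\mathcal G,w)=\inf_{\hat j}\ \max_{j\in\mathcal G}\ \sup_{\mathcal P_j(w)}\mathbb E\,L(j,\hat j).$$

The infimum is over all, possibly randomized, estimators with values in $\mathcal F$. We write $R_{01}$ for the loss $1\{\hat j\ne j\}$ and $R_{\rm abs}$ for the loss $|\hat j-j|$. A uniformly consistent estimator exists exactly when $R_{01}\to0$.

### 2.2 The Finite Roots

Suppose that $N<p<M$. Then $S_e$ is singular, but $S_h+S_e$ is not. Define $\infty\ge\ell_1\ge\cdots\ge\ell_q\ge0$ by letting $\ell_i/(1+\ell_i)$ be the roots of $Y_1(S_h+S_e)^{-1}Y_1'$. Whatever the rank, $\ell_1=\cdots=\ell_d=\infty$. Put

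$$\theta_i=(1+\ell_{d+i})^{-1}\quad(i=1,\ldots,m),\qquad \Lambda=\theta_1\cdots\theta_m. \tag{2}$$

Let $G_1$ and $G_2$ be independent standard normal matrices of sizes $(q-j)\times m$ and $N\times m$. Denote by $Q_j$ the law of the ordered roots of

$$G_1'G_1(G_1'G_1+G_2'G_2)^{-1}.$$

By Lemma 1, $Q_j$ is the limiting law of $\theta$ on $\mathcal P_j(w)$ as $w\to\infty$. Let $R_L^\infty(\mathcal G)$ be the minimax risk in the finite experiment $\{Q_j:j\in\mathcal G\}$.

If $j>d$, exactly $j-d$ of the $\theta_i$ vanish under $Q_j$. If $j\le d$, none vanishes, and the $\min(N,m)$ roots below one have density proportional to

$$\prod_i\theta_i^{(d-j-1)/2}(1-\theta_i)^{(|N-m|-1)/2}\prod_{i<l}|\theta_i-\theta_l|.$$

This density and the distribution of Wilks' statistic are classical (Anderson (2003), Chapters 13 and 8). For $j\le d$ they give

$$\frac{dQ_j}{dQ_0}\propto\Lambda^{-j/2},\qquad 
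\Lambda\sim\prod_{i=1}^m{\rm Beta}\Big(\frac{d-j+i}2,\frac N2\Big)\ \text{ under }Q_j, \tag{3}$$

where the factors are independent. Let $\mu_j$ be the mean of $\log\Lambda$ under $Q_j$, and put $\Delta_j=\mu_j-\mu_{j+1}$.

## 3 Minimaxity and High-Dimensional Consistency

### 3.1 Theoretical Results

The Hunt–Stein theorem does not apply to the general linear group. It is therefore not automatic that attention may be restricted to the roots.

**Theorem 1** *Let $N<p<M$ be fixed. Suppose that any two members of $\mathcal G\cap[0,d]$ differ by at most $m$, which holds for every $\mathcal G$ if $p\le N+q/2$. Then*

$$R_L(\mathcal G,w)\ge R_L^\infty(\mathcal G)\quad\text{for all }w,\qquad 
\lim_{w\to\infty}R_L(\mathcal G,w)=R_L^\infty(\mathcal G).$$

*In the limit experiment there is a minimax rule that reports $d+\#\{i:\theta_i=0\}$ when $\Lambda=0$, and otherwise depends only on $\Lambda$.*

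Next we let $N,p,q$ and $w$ vary along an arbitrary sequence. No proportionality is assumed, and the rank need not be bounded.

**Theorem 2** *Suppose that $p>N$ and $\{0,1\}\subset\mathcal G\subset\mathcal F$. Then $R_{01}(\mathcal G,w)\to0$ if and only if*

$$\frac{p-N}{\min(N,q)}\to0\qquad\text{and}\qquad \frac wM\to\infty. \tag{4}$$

The following estimator is consistent under (4). Put $s=\min(N,m)$, and choose integers $u$ such that

$$d\le u=o(s),\qquad u^2/s\to\infty,\qquad (u/s)^2\,w/M\to\infty. \tag{5}$$

This is possible because (4) implies $s\to\infty$ and $d=o(s)$.

- *Step 1.* Let $\tau=u^2/(144sM)$ and $\hat j_1=d+\#\{i:\theta_i<\tau\}$. If $\hat j_1>d+u$, report $\hat j_1$.
- *Step 2.* Otherwise, append $2u$ artificial responses consisting of independent standard normal noise. Compute $\Lambda$ and the $\mu_j$ for the enlarged data. Report the $j\le d+u$ for which $\mu_j$ is closest to $\log\Lambda$.

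Theorem 2 separates the two signal sizes of Fujikoshi and Sakurai.

**Corollary 1** *Suppose that $p>N$, $M\asymp n$ and $\{0,1\}\subset\mathcal G$.*

(1) *If $q$ is bounded, or if $w=O(n)$, no estimator is uniformly consistent.*

(2) *If $w\asymp np$, a uniformly consistent estimator exists if and only if $p-N=o(\min(N,q))$.*

In particular, when $q$ is fixed and $p>N$, consistency of a ridge-type criterion cannot follow from lower bounds on the noncentrality roots alone.

The proof of Theorem 1 also gives the following.

**Corollary 2** *Let $N<p<M$. On $\mathcal P_1(w)$, write $\Omega=\omega_1ee'$ with $|e|=1$. For every $w$ and every estimator $\hat e$ of unit length,*

$$\inf_{\mathcal P_1(w)}\mathbb E(\hat e'e)^2\le 1/d.$$

When $d$ is proportional to $M$, consistency fails, but the limiting risk can be identified.

**Theorem 3** *Suppose that $N/M$, $d/M$ and $m/M$ have positive limits, that $w/M\to\infty$, and that $\mathcal G=\{0,\ldots,J\}$ is fixed. Put*

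$$\gamma=\lim\log\frac{pq}{(p-N)(N+q)},\qquad \hat x=\frac{\mu_0-\log\Lambda}{\Delta_0}.$$

(1) *For $j\in\mathcal G$, $\hat x$ converges in law to the normal distribution with mean $j$ and variance $2/\gamma$, uniformly on $\mathcal P_j(w)$.*

(2) *$R_{01}(\mathcal G,w)$ converges to the minimax error probability for one observation from this normal family, and the limit is attained by thresholding $\hat x$. For $J=1$ it equals $\Phi(-\sqrt{\gamma/8})$.*

### 3.2 Numerical Illustration

Table 1 evaluates the formulas of Theorem 3 for $q=N$. Even with 50% more responses than error degrees of freedom, the rank is estimated with a limiting standard deviation of about two.

Table 1. Limiting values for $q=N$

| $p/N$ | 1.01 | 1.10 | 1.25 | 1.50 | 1.90 |
|---|---|---|---|---|---|
| standard deviation of $\hat x$ | 0.71 | 1.08 | 1.48 | 2.22 | 6.08 |
| minimax error probability, $J=1$ | 0.24 | 0.32 | 0.37 | 0.41 | 0.47 |

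## 4 A Trace-Type Estimator and Its Properties

### 4.1 The Estimator

When $p\ge M$, nonsingular transformations of the responses act transitively on the full-rank values of $(Y_1',Y_3')'$. An estimator invariant under these transformations, and under translations of $Y_2$, therefore ignores the data. We break the invariance by discarding responses. Each discarded response lowers the rank by at most one.

Take an integer $t$ with $\max(1,m)\le t<q$. Keep the first $M-t$ responses, so that $r=t-m$ are discarded. From the retained responses compute

$$T=N-\operatorname{tr}S_e(S_h+S_e)^{-1}=\sum_{\ell_i<\infty}\frac{\ell_i}{1+\ell_i}. \tag{6}$$

Truncate $M-tN/T$ to the interval $[0,q]$, add $r/2$, and let $\hat j_T$ be the nearest member of $\mathcal F$.

### 4.2 The Minimax Error

**Theorem 4** *Fix $\varepsilon>0$, and suppose that $N$, $q$, $p-N$ and $w$ are all at least $\varepsilon M$. Put $R=R_{\rm abs}(\mathcal F,w)$. For $M\ge M_0(\varepsilon)$ the following hold, with constants depending only on $\varepsilon$.*

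(1) *If $p\le M-M^{1/3}$, then $R\asymp\{M/(M-p)\}^{1/2}$.*

(2) *If $|p-M|\le M^{1/3}$, then $R\asymp M^{1/3}$.*

(3) *If $p\ge M$, then $0\le R-\frac12\min(p-M+1,q)\le c_\varepsilon M^{1/3}$.*

*The upper bounds are achieved by $\hat j_T$ with $t=\max(m,\lceil M^{1/3}\rceil)$ when $p<M+q-1$, and by a constant estimator otherwise.*

The condition on $w$ holds for all ranks if the nonzero $\omega_i$ are at least a fixed multiple of $np$. The cube root comes from balancing a bias of order $t$ against a standard deviation of order $(M/t)^{1/2}$.

Theorem 4 also shows that the restriction on $\mathcal G$ in Theorem 1 cannot be omitted. If $m=1$ and $N\asymp q$, then (10) below, with $h=\lfloor M^{1/2}\rfloor$, shows that $R_{\rm abs}^\infty(\mathcal F)$ is at least of order $M^{1/2}$. The actual minimax error has order $M^{1/3}$.

The last result holds in every finite dimension.

**Theorem 5** *Let $p\ge M$ and $0\le j_1<j_2\le q$. Consider tests between $\mathcal P_{j_1}(w)$ and $\mathcal P_{j_2}(w)$.*

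(1) *If $j_2-j_1\le p-M+1$, then for every $w$ and every test, the two maximal error probabilities sum to at least one.*

(2) *If $j_2-j_1\ge p-M+2$ and $w>2M$, there is a test for which this sum is less than one.*

## 5 Concluding Remarks

With arbitrary $\Sigma$ and strong signals, three values of $p$ matter. Consistency ends at $N+o(\min(N,q))$. The characteristic roots become uninformative at $N+q$. The last pair of ranks, $0$ and $q$, becomes indistinguishable at $N+2q-1$.

The lower bounds use the freedom of $\Sigma$, so they do not limit regularized criteria on restricted classes of covariance matrices. Normality is used throughout. The estimator of Theorem 2 is randomized and uses a lower bound on $w$, and Table 1 suggests that its convergence is slow. We have not determined the constants in Theorem 4 (1) and (2).

## Appendix

Let $Z=(Y_1',Y_3')'$, an $M\times p$ matrix. Let $H\subset\mathbb R^M$ be the span of the first $q$ coordinates, and write $P_U$ for the orthogonal projection on a subspace $U$.

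For $N<p<M$, let $W$ be the orthogonal complement of the column space of $Z$, so that $\dim W=m$. The compression of $P_W$ to $H$ is $I-Y_1(S_h+S_e)^{-1}Y_1'$. Hence the $\theta_i$ are the roots of the compression of $P_H$ to $W$.

Right multiplication of $Z$ by a nonsingular matrix changes neither $W$ nor $\Omega$. When studying $W$ under rank $j$, we may therefore take the columns of $Z$ to be

$$z_i=\sqrt{\omega_i}\,e_i+g_i\quad(i\le j),\qquad z_i=g_i\quad(i>j). \tag{7}$$

Here the $g_i$ are independent and standard normal, and the $e_i$ form an orthonormal basis of a subspace $\mathcal E\subset H$.

### A.1 The Proofs of Theorems 1, 2 and 3

We begin with three lemmas.

**Lemma 1** *Let $N<p<M$, and let the parameter lie in $\mathcal P_j(w)$. With $G_1,G_2$ as in Section 2.2, put $K_i=G_i(G_1'G_1+G_2'G_2)^{-1/2}$. There is a random diagonal matrix $D$, independent of $(G_1,G_2)$ and satisfying $0\le D\le I_N$, such that $\theta$ is distributed as the roots of*

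$$K_1'K_1+K_2'DK_2.$$

*Moreover:*

(1) *$\mathbb E\operatorname{tr}D\le2N/w$.*

(2) *If $N\ge2$, then $\operatorname{Var}(\operatorname{tr}D)\le4q/(N-1)$.*

(3) *Let $j\le d-2$ and $\Lambda^0=\det K_1'K_1$. In this representation, $\log(\Lambda/\Lambda^0)$ is nonnegative and has mean at most $2Nm/\{w(d-j-1)\}$.*

**Proof.** Use (7), and let $V$ be the span of $z_1,\ldots,z_j$. Given $V$, the space $W$ is a uniformly distributed $m$-dimensional subspace of $V^\perp$. Since $P_{H^\perp}$ has rank $N$, the compression of $P_H$ to $V^\perp$ is $\operatorname{diag}(I_{q-j},D)$ in a suitable orthonormal basis. This gives the representation, with $\operatorname{tr}D=\operatorname{tr}P_{H^\perp}P_V$.

The law of $V$ is invariant under orthogonal maps of $\mathcal E^\perp$, and $H^\perp\subset\mathcal E^\perp$. Therefore

$$\mathbb E\operatorname{tr}D=\frac N{M-j}\,\mathbb E\operatorname{tr}P_{\mathcal E^\perp}P_V=\frac N{M-j}\sum_{i\le j}\mathbb E|P_{V^\perp}e_i|^2.$$

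Let $V_i$ be the span of $z_1,\ldots,z_j$ with $z_i$ omitted. Since $P_{V^\perp}z_i=0$,

$$\omega_i|P_{V^\perp}e_i|^2=|P_{V^\perp}g_i|^2\le|P_{V_i^\perp}g_i|^2.$$

The right side has mean $M-j+1$. This proves (1).

Regard $\operatorname{tr}D$ as a function of $A=(z_1,\ldots,z_j)$. It is bounded, and it is smooth outside an algebraic set of codimension at least three. Its gradient is $2P_{V^\perp}P_{H^\perp}A(A'A)^{-1}$. The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ gives

$$\operatorname{Var}(\operatorname{tr}D)\le4\,\mathbb E\operatorname{tr}(A'A)^{-1}=4\sum_{i\le j}\mathbb E|P_{V_i^\perp}z_i|^{-2}\le\frac{4j}{M-j-1}.$$

The last step holds because a noncentral chi-square variable is stochastically larger than the central one. This proves (2).

Finally,

$$0\le\log(\Lambda/\Lambda^0)\le\operatorname{tr}(G_1'G_1)^{-1}G_2'DG_2.$$

Since $\mathbb E(G_1'G_1)^{-1}=I_m/(d-j-1)$, part (3) follows from (1). ∎

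**Lemma 2** *Let $N<p<M$ and $0\le j<d$. Let $\sigma_j^2$ be the variance of $\log\Lambda$ under $Q_j$, let $\psi$ be the digamma function, and put*

$$\gamma_j=\log\frac{(p-j)(q-j)}{(d-j)(M-j)}=\log\Big\{1+\frac{Nm}{(d-j)(M-j)}\Big\}. \tag{8}$$

*Then*

$$\gamma_j\le\Delta_j\le\Big(1+\frac4{d-j}\Big)\gamma_j,\qquad 
0\le2\Delta_j-\sigma_j^2\le\psi'\Big(\frac{d-j}2\Big). \tag{9}$$

*For $1\le h\le d$, the two error probabilities of any test between $Q_0$ and $Q_h$ sum to at least*

$$\frac12\exp\Big(-\frac{5h}2\sum_{j<h}\gamma_j\Big). \tag{10}$$

**Proof.** Put $a=(d-j)/2$ and $g(x)=\psi'(x)-\psi'(x+N/2)$. The function $g$ is positive and decreasing. By (3),

$$\mu_j=\sum_{i=1}^m\{\psi(a+i/2)-\psi(a+i/2+N/2)\},\qquad \sigma_j^2=\sum_{i=1}^m g(a+i/2).$$

Telescoping gives

$$\Delta_j=\int_0^{m/2}g(a+x)\,dx=-\int_0^{m/2}\!\!\int_0^{N/2}\psi''(a+x+y)\,dy\,dx.$$

The bounds $x^{-2}\le-\psi''(x)\le x^{-2}+2x^{-3}$ give the first part of (9). Comparing the sum for $\sigma_j^2$ with the integral gives the second.

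By (3), the two Kullback–Leibler divergences between $Q_0$ and $Q_h$ sum to $h(\mu_0-\mu_h)/2$. This is at most $(5h/2)\sum_{j<h}\gamma_j$. The Bretagnolle–Huber inequality states that the error probabilities sum to at least $\frac12e^{-{\rm KL}}$ (Tsybakov (2009), Lemma 2.6). This proves (10). ∎

The next lemma is a geometric form of the priors of Kiefer and Schwartz (1965), allowing singular covariance matrices.

**Lemma 3** *Let $F$ be an $M\times j$ matrix with orthonormal columns spanning $\mathcal E\subset H$. Let $U$ be uniform among the subspaces of dimension $p_1$ that contain $\mathcal E$, where $j<p_1<M$. Let $G$ be an independent $M\times p_0$ standard normal matrix, where $p_0\le M-j$. Then $P_UG$ has the law of*

$$F\Gamma(I-B)^{1/2}+GB^{1/2}. \tag{11}$$

*Here $\Gamma$ is a $j\times p_0$ standard normal matrix,*

$$B=(A_1+A_2)^{-1/2}A_1(A_1+A_2)^{-1/2},$$

*$A_1\sim W_{p_0}(p_1-j,I)$ and $A_2\sim W_{p_0}(M-p_1,I)$ are possibly singular Wishart matrices, and $\Gamma,A_1,A_2,G$ are independent.*

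**Proof.** Split the rows according to $\mathcal E\oplus\mathcal E^\perp$. In both matrices the first block is standard normal and independent of the second. For (11), this is seen by conditioning on $B$ and on the second block $G_*$ of $G$.

The second blocks are $P_{U_*}G_*$ and $G_*B^{1/2}$, where $U_*=U\cap\mathcal E^\perp$ is uniform of dimension $p_1-j$. Both laws are invariant under left and right orthogonal multiplication. It therefore suffices to compare singular values.

Write $G_*=KS^{1/2}$ with $S=G_*'G_*$. The frame $K$ is uniform and independent of $S$, and $K'P_{U_*}K$ has the law of $B$. The two Gram matrices thus have the laws of $S^{1/2}BS^{1/2}$ and $B^{1/2}SB^{1/2}$, with $B$ independent of $S$. These matrices have the same roots. ∎

Our lower bounds use the following standard reduction. Suppose that an observation from $Q_j$ can be converted into a matrix $Z$ by a randomization that does not depend on $j$. Suppose also that the law of $Z$ is a mixture of model laws, with weight at least $1-\delta$ on $\mathcal P_j(w)$. Then every estimator induces a rule for the $Q_j$, and hence

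$$R_L(\mathcal G,w)\ge R_L^\infty(\mathcal G)-\delta\max L. \tag{12}$$

The block $Y_2$ may be ignored in such arguments. Give its mean independent normal entries with variance tending to infinity. Up to an error that vanishes in total variation, $Y_2$ is then independent of $Z$, with a law that does not depend on $j$.

**The Proof of Theorem 1**

In the limit experiment a rank $j>d$ is identified without error, and by (3) $\Lambda$ is sufficient for the ranks $j\le d$. This gives the last assertion. It also allows us to assume $\mathcal G\subset[0,d]$ in the lower bound.

*Lower bound.* Let $j_0=\min\mathcal G$. Fix a matrix $F_0$ whose $j_0$ orthonormal columns span $\mathcal E_0\subset H$. For $j\in\mathcal G$, choose a uniform $j$-dimensional $\mathcal E$ with $\mathcal E_0\subset\mathcal E\subset H$, and then a uniform $p$-dimensional $U\supset\mathcal E$. The roots $\theta$ of the compression of $P_H$ to $U^\perp$ have law $Q_j$.

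The law of $U$ is invariant under the orthogonal maps that preserve $H$ and fix $\mathcal E_0$. The roots $\theta$ determine the principal angles between $U^\perp$ and $H$, and hence the orbit of $U$. Thus $U$ can be generated from $\theta$ without knowledge of $j$. From $U$, generate

$$Z=(F_0,\ P_UG)+\epsilon\tilde G,$$

where $G$ and $\tilde G$ are independent standard normal matrices with $p_0=p-j_0$ and $p$ columns.

The assumption $j-j_0\le m$ says that $p_0\le M-j$, so Lemma 3 applies with $p_1=p$. It shows that the law of $Z$ is a mixture of model laws with mean $(F_0,F\Gamma(I-B)^{1/2})$ and covariance $\operatorname{diag}(0,B)+\epsilon^2I$. The noncentrality matrix has range in $\mathcal E$ and satisfies

$$\Omega\ge\epsilon^{-2}\,(P_{\mathcal E_0}+F\Gamma P_{\ker B}\Gamma'F').$$

Since $B$ has rank $p-j$, its kernel has dimension $j-j_0$. The matrix in parentheses therefore has rank $j$ almost surely. As $\epsilon\to0$, the weight on $\mathcal P_j(w)$ tends to one, and (12) gives the lower bound.

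*Upper bound.* Let $\theta^0\sim Q_j$ be the roots of $K_1'K_1$ in Lemma 1. Then $0\le\theta_i-\theta_i^0\le\operatorname{tr}D$. By Lemma 1 (1), the risk of any rule whose decision probabilities are continuous on $[0,1]^m$ converges to its risk under $Q_j$, uniformly on $\mathcal P_j(w)$. Such rules are dense among all rules in $L^1(\sum_jQ_j)$. This proves the limit. ∎

**The Proof of Corollary 2**

Use the same construction with $j_0=0$ and $j=1$. The space $U\cap H$ has dimension $d$ almost surely. By invariance under its orthogonal group, $\mathcal E$ is, given $U$, a uniform line in $U\cap H$. Since $Z$ is generated from $U$ alone, the prior mean of $(\hat e'e)^2$ is at most $1/d$. Now let $\epsilon\to0$. ∎

**The Proof of Theorem 2**

*Necessity.* It suffices to treat $\mathcal G=\{0,1\}$, and we may pass to subsequences. If $p\ge M$, then $R_{01}\ge1/2$ by Theorem 5 (1), whose proof is independent of this one. If $p<M$, then $\gamma_0\le\log(1+s/d)$. By Theorem 1 and (10), $R_{01}\to0$ forces $d/s\to0$. This gives the first condition in (4).

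Now suppose that $d/s\to0$, but $w\le\kappa M$ for a constant $\kappa\ge1$. We show that a signal of this size can be imitated using an infinite signal in a problem with more responses.

Put $v=\lfloor s/(8\kappa)\rfloor$. For $j=0,1$, take a uniform $j$-dimensional $\mathcal E\subset H$ and a uniform $U\supset\mathcal E$ of dimension $p+v$. Let $Z=P_UG$, where $G$ has $p$ columns. As above, $Z$ can be generated from an observation of the limit experiment with $p+v$ responses. That experiment has $\gamma_0\le\log(1+s/v)=O(1)$. By (10), its minimax error probability stays away from zero.

By Lemma 3, the law of $Z$ is a mixture of model laws of rank $j$ with nonsingular covariance $B$. For $j=1$, the noncentrality root is $\omega_1=\Gamma(B^{-1}-I)\Gamma'$. The matrix $B^{-1}-I$ has the same roots as $A_1^{-1/2}A_2A_1^{-1/2}$, and $\Gamma$ is spherical and independent of both. Hence

$$\omega_1\overset{d}{=}\chi^2_{m-v}\,\Gamma A_1^{-1}\Gamma'\overset{d}{=}\chi^2_{m-v}\,\chi^2_p/\chi^2_v.$$

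All three degrees of freedom tend to infinity. Eventually

$$(m-v)p/v\ge7\kappa\max(N,m)\ge3\kappa M.$$

Thus $\omega_1\ge w$ with probability tending to one. The reduction (12), applied to the experiment with $p+v$ responses, shows that $R_{01}$ does not tend to zero.

*Sufficiency.* Assume (4) and (5). All the following bounds are uniform in $j\in\mathcal F$ and on $\mathcal P_j(w)$.

(a) *With probability tending to one, $\hat j_1\le\max(j,d+u)$.* We have $\theta_i\ge\theta_i^0$, and deleting rows of $G_1$ can only decrease each $\theta_i^0$. It is therefore enough to show that, when $v=j-d\ge u$, all nonzero $\theta_i^0$ are at least $\tau$ with probability tending to one.

The matrix $K_1$ is an $(m-v)\times m$ corner of a uniform orthogonal matrix of order $M-j$. The opposite corner has size $N\times(N-v)$ and the same singular values below one. If $v=s$, every nonzero $\theta_i^0$ equals one. Otherwise the smallest is distributed as the least squared singular value of $A_*(A'A)^{-1/2}$. Here $A$ is an $(M-j)\times(s-v)$ standard normal matrix, and $A_*$ consists of its first $s$ rows.

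For an $a\times b$ standard normal matrix with $a\ge b$, each of the events

$$\sigma_{\min}<\sqrt a-\sqrt b-x,\qquad \sigma_{\max}>\sqrt a+\sqrt b+x$$

has probability at most $e^{-x^2/2}$ (Davidson and Szarek (2001), Theorem II.13). Hence $\sigma_{\min}(A_*)\ge u/(4\sqrt s)$ and $\sigma_{\max}(A)\le3\sqrt M$, except with probability at most $e^{-u^2/(32s)}+e^{-M/2}$. The squared ratio of these two bounds is $\tau$, which proves (a).

(b) *If $v=j-d>0$, then $\hat j_1\ge j$ with probability tending to one.* The kernel of $K_1$ has dimension $v$. The sum of the $v$ smallest $\theta_i$ is therefore at most $\operatorname{tr}DK_2P_{\ker K_1}K_2'$. The matrix $K_2P_{\ker K_1}K_2'$ has trace $v$ and an orthogonally invariant law. So this bound has mean $(v/N)\,\mathbb E\operatorname{tr}D\le2s/w$. By Markov's inequality, (b) fails with probability at most

$$2s/(w\tau)=288(s/u)^2M/w\to0.$$

By (a) and (b), with probability tending to one, Step 1 reports $j$ when $j>d+u$ and passes to Step 2 when $j\le d+u$.

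(c) *Step 2 is consistent for $j\le d+u$.* Appending noise leaves $\Omega$ unchanged and replaces $(d,m)$ by $(d+2u,m-2u)$. We have $u\le d+2u-j\le3u$. By (8) and (9) for the enlarged data, $\Delta_j\sim\log(s/u)\to\infty$ uniformly in $j\le d+u$, and $\sigma_j^2\le2\Delta_j$. By Lemma 1 (3),

$$\mathbb E\log(\Lambda/\Lambda^0)\le\frac{2sM}{w(u-1)}\to0.$$

Thus $\log\Lambda-\mu_j=O_P(\{\log(s/u)\}^{1/2})$. This is of smaller order than the distance between adjacent means, which proves (c). ∎

**The Proof of Theorem 3**

For fixed $j$, Lemma 2 gives $\Delta_j\to\gamma$ and $\sigma_j^2\to2\gamma$. By (3), the cumulant of $\log\Lambda$ of order $l\ge3$ is $O(m/d^{\,l-1})\to0$. This gives the normal limit under $Q_j$. Lemma 1 (3) transfers it to $\mathcal P_j(w)$, since the error has mean $O(M/w)$. This proves (1).

The likelihood ratio $dQ_j/dQ_0$ is proportional to $\exp(j\Delta_0\hat x/2)$. It has mean one under $Q_0$, and it is uniformly integrable because the Kullback–Leibler divergences are bounded. The normalizing constants therefore converge, and the likelihood ratios converge jointly in law to those of the normal family. It follows that the Bayes risk converges for each prior on $\mathcal G$.

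Taking the least favorable prior of the normal family and applying Theorem 1 gives the lower bound in (2). The minimax rule for the normal family partitions the line into intervals. Applying that rule to $\hat x$ gives the upper bound. ∎

### A.2 The Proofs of Theorems 4 and 5

**Lemma 4** *Let the parameter lie in $\mathcal P_j(w)$, let $t,r,T$ be as in Section 4.1, and put $j^-=\max(j-r,0)$. Then*

$$\frac{1-2/w}{M-j^-}\le\frac{\mathbb ET}{tN}\le\frac1{M-j}. \tag{13}$$

*If $N\ge2$, then*

$$\operatorname{Var}T\le\frac tN\Big(2+\frac{4q}{N-1}\Big).$$

**Proof.** Let $\bar\Omega$ be the noncentrality matrix of the retained responses, with rank $\bar j$ and roots $\bar\omega_i$. By block inversion of $\Sigma$, the matrix $\Omega-\bar\Omega$ is positive semidefinite of rank at most $r$. Hence $j^-\le\bar j\le j$ and $\bar\omega_i\ge\omega_{i+r}$. In particular, $\sum_{i\le j^-}\bar\omega_i^{-1}\le1/w$.

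Apply (7) to the retained responses. Now $\dim W=t$ and $T=\operatorname{tr}P_WP_{H^\perp}$. By invariance, $\mathbb EP_W$ acts on $\mathcal E^\perp$ as a scalar $\beta$. Thus

$$\mathbb ET=N\beta,\qquad t=(M-\bar j)\beta+\sum_{i\le\bar j}\mathbb E|P_We_i|^2. \tag{14}$$

This gives the upper bound in (13). For the lower bound we claim that

$$\mathbb E|P_We_i|^2\le\min\{(t+1)/\bar\omega_i,\ \beta\}. \tag{15}$$

Use the first bound in (15) for $i\le j^-$ and the second for the other $i$. Then (14) gives $t\le(M-j^-)\beta+2t/w$, as required.

To prove (15), let $W_i$ be the orthogonal complement of all retained columns except $z_i$. It has dimension $t+1$ and is independent of $g_i$. The first bound follows from

$$\bar\omega_i|P_We_i|^2=|P_Wg_i|^2\le|P_{W_i}g_i|^2.$$

For the second, take a unit vector $f\in H^\perp$, and put

$$a=P_{W_i}e_i,\qquad b=P_{W_i}f,\qquad y=P_{W_i}z_i.$$

Then $P_W=P_{W_i}-yy'/|y|^2$. Given $W_i$, the mean of $yy'/|y|^2$ has the root

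$$\alpha(|a|)=\mathbb E\Big[\frac{\chi^2_1(\bar\omega_i|a|^2)}{\chi^2_1(\bar\omega_i|a|^2)+\chi^2_t}\,\Big|\,W_i\Big]$$

in the direction $a$, and the root $(1-\alpha(|a|))/t$ on the rest of $W_i$. The function $\alpha$ is nondecreasing and $\alpha(0)=1/(t+1)$, so $\alpha(|a|)$ is the largest root. Consequently

$$\beta-\mathbb E|P_We_i|^2\ge\mathbb E\,(|b|^2-|a|^2)\{1-\alpha(|a|)\}.$$

The law of $W_i$ is invariant under the reflection that interchanges $e_i$ and $f$. Hence $(|a|,|b|)$ is exchangeable, and the right side equals

$$\tfrac12\,\mathbb E\,(|a|^2-|b|^2)\{\alpha(|a|)-\alpha(|b|)\}\ge0.$$

This proves (15).

For the variance, put $\nu=M-\bar j$, so that $\nu\ge\max(N,t)$. By Lemma 1, $T$ has the law of $\sum_{l\le N}(1-D_{ll})\Pi_{ll}$, where $\Pi$ is a uniform projection of rank $t$ in $\mathbb R^\nu$, independent of $D$. The diagonal entries of $\Pi$ have mean $t/\nu$ and variance at most $2t/\nu^2$. They are exchangeable with constant sum, so their covariances are nonpositive. Hence $\operatorname{Var}(T\mid D)\le2t/N$.

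Finally, $\mathbb E(T\mid D)=t(N-\operatorname{tr}D)/\nu$. By Lemma 1 (2), its variance is at most $(t/N)\,4q/(N-1)$. ∎

**The Proof of Theorem 4**

*Upper bounds.* Let $\phi(y)=M-1/y$ on $[1/M,1/N]$, extended continuously by constants. It is nondecreasing and has Lipschitz constant $M^2$. By (13),

$$j-r-\frac{2M^2}{wN}\le\phi\Big(\frac{\mathbb ET}{tN}\Big)\le j.$$

The estimator $\hat j_T$ is obtained by rounding $\phi(T/(tN))+r/2$. Therefore

$$\mathbb E|\hat j_T-j|\le\frac{r+1}2+\frac{2M^2}{wN}+\frac{M^2}{tN}\sqrt{\operatorname{Var}T}\le\frac r2+c_\varepsilon\sqrt{M/t}.$$

Take $t=\max(m,\lceil M^{1/3}\rceil)$, which is less than $q$ for large $M$, and recall that $r=t-m$. This gives the upper bounds in (1) and (2), and in (3) when $p<M+q-1$. In the remaining case, a constant estimator has error at most $(q+1)/2$.

*Lower bounds.* In case (1), put $h=\lfloor\sqrt{M/m}\rfloor$. Since $m^3\ge M$, we have $1\le h\le m$. For large $M$ we also have $h\le d/2$. For $j<h$, (8) gives $\gamma_j\le2m/d$, so that $h\sum_{j<h}\gamma_j\le2/\varepsilon$. Theorem 1 applies to $\{0,h\}$, and (10) yields

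$$R\ge R_{\rm abs}(\{0,h\},w)\ge\frac h8\,e^{-5/\varepsilon}.$$

For case (2), note that appending noise responses leaves $\Omega$ unchanged. Hence $R_{\rm abs}(\{0,h\},w)$ is nondecreasing in $p$. Apply the preceding bound with $M-\lceil M^{1/3}\rceil$ responses. In that problem $d=q-\lceil M^{1/3}\rceil\ge\varepsilon M/2$ and $h\asymp M^{1/3}$.

In case (3), put $h=\min(p-M+1,q)$. The proof of Theorem 5 (1) gives priors on $\mathcal P_0(w)$ and $\mathcal P_h(w)$ whose mixtures are arbitrarily close in total variation. Since $|\hat j|+|\hat j-h|\ge h$, we obtain $R\ge h/2$. ∎

**The Proof of Theorem 5**

(1) We use diffuse priors on the triangular group, a classical device in this setting (see Giri, Kiefer and Stein (1963)). Take orthonormal $e_1,\ldots,e_{j_2}\in H$. Start from a matrix $(A,y_M,\ldots,y_p)$ with independent normal entries of variance one, where $A$ has $M-1$ columns.

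Under both hypotheses, the first $j_1$ columns of $A$ have means $\sqrt{qw}\,e_1,\ldots,\sqrt{qw}\,e_{j_1}$. Under the second hypothesis, $j_2-j_1$ of the $y_i$ have means $\sqrt{qw}\,e_{j_1+1},\ldots,\sqrt{qw}\,e_{j_2}$. There are enough $y_i$ by assumption. All other means are zero. The two parameters lie in $\mathcal P_{j_1}(w)$ and $\mathcal P_{j_2}(w)$.

Define $Z=(A,z_M,\ldots,z_p)$ by

$$z_M=Ab_M+\sigma y_M,\qquad z_i=(A,z_M)b_i+y_i\quad(i>M).$$

Here $\sigma$ has a fair random sign, and $\log|\sigma|$ is centered normal with standard deviation $\kappa_1$. The entries of $b_M$ and of the other $b_i$ are centered normal, with standard deviations $\kappa_2$ and $\kappa_3$ respectively. All these variables are independent. This operation is right multiplication by an independent nonsingular matrix, so it defines priors on the same two parameter sets.

Write $y_M=Ac+\rho f$, where $f$ is a unit normal to the columns of $A$, chosen as a function of $A$. Almost surely $\rho\ne0$ and $(A,z_M)$ is nonsingular. Consider three successive modifications of $Z$:

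- Deleting $y_i$ for $i>M$ amounts to translating $b_i$.
- Deleting the term $\sigma Ac$ from $z_M$ amounts to translating $b_M$.
- Replacing $\sigma\rho$ by $\sigma$ amounts to translating $\log|\sigma|$ and possibly reversing a fair sign.

A fixed translation changes a normal law by an amount that vanishes in total variation as its variance grows. Choose $\kappa_1$ large, then $\kappa_2$, and then $\kappa_3$. By bounded convergence, the three modifications change the law of $Z$ by an arbitrarily small amount. The modified matrix does not involve the $y_i$, so it has the same law under both hypotheses. This proves (1).

(2) Here $q\ge2$, so we may take $t=1$ and $r=p-M+1$. Then $0\le T\le1$. Decide for $j_2$ with probability $T$. Since $j_2-r\ge j_1+1$, (13) shows that the maximal error probabilities sum to at most

$$1+\frac N{M-j_1}-\frac{N(1-2/w)}{M-j_1-1}.$$

This is less than one when $w>2M$. ∎
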